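# The price of deciding "when to update" without the label

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach and Shalev-Shwartz proposed to handle noisy labels by deciding when to update without looking at the label. Their rule updates two predictors when they disagree. We determine, up to logarithmic factors, how accurate any rule of this kind can be in the worst case when the predictors are perceptrons.

In our model, $k$ linear predictors receive the same perceptron updates. The rule may know the distribution and the whole past, but it sees the current example only through the $k$ scores. For every data-independent initialization and every horizon $N$, we construct a distribution with margin $\gamma$ on which, with probability $0.99$, the error stays above $\frac12-O(\gamma\sqrt k\log(N/\gamma))$ for $N$ rounds. This holds for every rule and every noise rate, including zero. For $k\ge2$, a suitable rule attains expected error $\frac12-\Omega(\min\{1,\gamma\sqrt k\})$ in polynomially many rounds. For fixed $k$ and a fixed positive noise rate, warm starts by independent runs of the vanilla perceptron still leave worst-case error $\frac12-O(\gamma\log^6(N/\gamma))$, however long the runs are.

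## 1 Introduction

A learner that updates on its mistakes is vulnerable to label noise, because once it is accurate, most of its apparent mistakes are wrong labels. Malach and Shalev-Shwartz [1] suggested removing the label from the decision to update. Their algorithm, Update by Disagreement, trains two predictors on the examples that they classify differently. For perceptrons on separable data with random label flips, they bounded the expected number of updates at every noise rate $\mu<1/2$.

They also showed that the algorithm need not reach a good solution. On the standard basis vectors, a random initialization leads to error at least $1/8$, and a warm start by the vanilla perceptron leads to error $\Omega(\mu^3)$. These failures look repairable. The first example is solved by a larger committee, and the second bound is tiny when $\mu$ is small. One might therefore hope that a better rule, a few more predictors, or a longer warm start would give an accurate learner.

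We show that the obstacle is the decoupling itself. Consider $k$ perceptrons that share their updates, and any rule that chooses a nonnegative step size from the past and from the $k$ scores of the current example. Let $\gamma$ be the margin and $N$ the number of rounds. We prove three results.

1. From a data-independent initialization, the worst-case advantage over random guessing is $O(\gamma\sqrt k\log(N/\gamma))$. For constant $k$, error $0.49$ therefore needs $\exp(\Omega(1/\gamma))$ examples. A rule that only chooses whether to make a unit step needs $\exp(\tilde\Omega(1/\gamma^2))$ examples.
2. For fixed $k$ and fixed $\mu>0$, the worst-case advantage is still $O(\gamma\log^6(N/\gamma))$ after independent perceptron warm starts of any length. Over polynomially many rounds, the $\Omega(\mu^3)$ of [1] thus becomes $\frac12-o(1)$ as $\gamma\to0$.
3. For $k\ge2$, an expected advantage of $\Omega(\min\{1,\gamma\sqrt k\})$ is attainable in polynomially many rounds. So with a data-independent initialization and polynomially many examples, a committee of size $\tilde\Theta(1/\gamma^2)$ is necessary and sufficient for a small constant error.

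In contrast, a single perceptron whose rule also sees the noisy label is known to reach error $\epsilon$ from $O(1/((1-2\mu)\gamma\epsilon)^2)$ examples.

The intuition behind the construction is as follows. The two classes are parallel Gaussian discs at heights $\pm\gamma$ along the target direction $v$. Both are displaced from the origin along a useless direction $z$, and the positive class is heavier by about $\beta$, where $\gamma\ll\beta\ll1$. While the predictors point away from $v$, their scores say almost nothing about the label. Whichever typical scores the rule selects, the selected examples are then still biased towards the positive class by about $\beta$. Each update moves the predictors by order $\beta$ along $z$ and only by order $\gamma$ along $v$, so they continue to point away from $v$. The work in the proof is to maintain this loop against an adaptive rule, including in the early rounds, when random fluctuations dominate the drift.

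## 2 Related Work

The closest work is [1], whose two lower bounds are described above. They concern one specific rule, and they hold for an unlimited number of rounds. Ours concern all score-based rules and approach $1/2$, at the cost of a logarithmic dependence on the horizon. Later methods such as Co-teaching [2] and Co-teaching+ [3] select examples by their loss. That criterion reads the label, so they lie outside our model.

Label-independent selection is the subject of active learning, for example query by committee [4]. Dasgupta, Kalai and Monteleoni [5] showed that the perceptron update needs $\Omega(1/\epsilon^2)$ labels to reach error $\epsilon$ on the sphere, however the examples are filtered. This is the closest earlier bound we know that covers all filters. It limits the rate of convergence, and leaves open whether a small constant error is cheap to reach. Uncertainty sampling can settle on a poor classifier [6], and Mussmann and Liang [7] explained this as descent to a local minimum of a smoothed zero-one loss. Those examples concern particular rules and starting points.

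Another line of work changes the loss. Long and Servedio [8] showed that convex potentials fail under label noise, and the "anchor" examples in our warm start bound play the role of their large-margin examples. Symmetric losses [9], such as the unhinged loss [10], have minimizers that are unaffected by noise. Long and Servedio [11] showed that the unhinged minimizer can have error $1/2$ on separable data, and suggested studying other symmetric losses. In our terms, their example defeats the rule that always updates. Our Theorem 1 covers one-pass SGD on a linear predictor with any differentiable, nonincreasing symmetric loss and any step-size schedule.

Feldman [12] proved a gap between weak and strong learning for correlational statistical queries. That result is similar in spirit, but it does not apply to our rules, which see all past examples in full.

Our upper bound combines random projections, which preserve margins [13], with the sampling probability $1/(1+|\text{score}|)$ of Cesa-Bianchi, Gentile and Zaniboni [14].

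## 3 Method

We use the setting of [1]. Let $\mathcal D$ be a distribution over $\{x\in\mathbb R^d:\|x\|\le1\}\times\{\pm1\}$. It has *margin* $\gamma$ if some unit vector $v$ satisfies $y\langle v,x\rangle\ge\gamma$ almost surely. In the notation of [1], $\gamma=1/\|w^*\|$.

The learner receives $(x,\tilde y)$, where $\tilde y$ is $y$ flipped independently with probability $\mu\in[0,1/2)$. We write $\eta=1-2\mu$. Errors are measured on $\mathcal D$, and $\mathrm{sign}(0)=1$.

**Algorithm 1** (Decoupled perceptron committee)

> **input:** a rule, and initial vectors $w_0^{(1)},\dots,w_0^{(k)}$
>
> **for** $t=1,\dots,N$:
> 1. draw a fresh noisy example $(x_t,\tilde y_t)$
> 2. show the rule the scores $\langle w_{t-1}^{(i)},x_t\rangle$, $i=1,\dots,k$
> 3. the rule chooses $\alpha_t\ge0$
> 4. set $w_t^{(i)}=w_{t-1}^{(i)}+\alpha_t\tilde y_tx_t$ for every $i$

The rule may be randomized. It may depend on $\mathcal D$, on $\mu$, on the initial vectors, and on all earlier examples with their noisy and clean labels. Its only restriction is that it sees the *current* example through the scores alone. Some such restriction is needed, since a rule that knows $\mathcal D$ and sees $x_t$ knows the label.

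A rule is *binary* if $\alpha_t\in\{0,1\}$ always. The following are special cases of Algorithm 1.

- Update by Disagreement, as analyzed in [1], is the binary rule with $k=2$ that updates when the two scores have different signs.
- Rules based on the vote split of a larger committee, or on the size of the scores, are also binary rules.
- Let $\phi$ be a differentiable nonincreasing loss with $\phi(s)+\phi(-s)$ constant. Then $\phi'$ is even, so SGD with learning rates $\lambda_t$ is the rule $\alpha_t=\lambda_t|\phi'(\langle w_{t-1},x_t\rangle)|$ with $k=1$.

We allow the committee to be aggregated in any way. Let $\mathrm{err}_t$ be the smallest error of a classifier of the form
$$x\mapsto f\big(\langle w_t^{(1)},x\rangle,\dots,\langle w_t^{(k)},x\rangle\big).$$
A lower bound on $\mathrm{err}_t$ applies to each member and to their majority vote.

## 4 Theoretical analysis

We address three questions in turn:

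1. Can some rule make Algorithm 1 accurate?
2. Does a warm start change the answer?
3. How much can the best rule achieve?

Throughout, $k,N\ge1$ and $\gamma,\delta\in(0,1/4]$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and
$$\ell=\log\frac{64N}{\gamma\delta},\qquad k'=k+\log\frac1\delta .$$

**Theorem 1.** *There is a dimension $d=O(k'\ell^2)$ with the following property. Fix any joint law for the $k$ initial vectors in $\mathbb R^d$, which are drawn independently of the data. Then there is a distribution with margin $\gamma$ such that, for every $\mu\in[0,1/2)$ and every rule, with probability at least $1-\delta$,*
$$\min_{t\le N}\mathrm{err}_t\ \ge\ \frac12-C\gamma\sqrt{k'}\,\ell .$$
*For binary rules, the same statement holds with the bound $\frac12-C\gamma\sqrt{k'\,\ell\log(\ell/\delta)}$.*

We treat both cases together. Set $M=N$ for general rules and $M=3\ell$ for binary rules, and let
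$$\Lambda=4\sqrt{2\log(40M/\delta)} .$$
For a standard Gaussian $g\in\mathbb R^m$ we use the standard bounds
$$\mathbb P[\|g\|>\sqrt m+t]\le e^{-t^2/2},\qquad \mathbb P[\|g\|^2<m/2]\le e^{-m/16}. \tag{1}$$
We also need the following form of Azuma's inequality, which is proved in Appendix A.

**Lemma 1.** *Let $(\mathcal G_t)$ be a filtration. Let $a_t\ge0$ be $\mathcal G_t$-measurable, and let $X_t\in[-1,1]$ be $\mathcal G_{t+1}$-measurable. Suppose that the sums $\sum_{r\le t}a_r^2$, $t\le N$, always meet at most $M$ of the intervals $(4^{j-1},4^j]$, $j\in\mathbb Z$. Then with probability at least $1-\delta/20$, for all $t\le N$,*
$$\Big|\sum_{r\le t}a_r\big(X_r-\mathbb E[X_r\mid\mathcal G_r]\big)\Big|\le\Lambda\Big(\sum_{r\le t}a_r^2\Big)^{1/2}.$$

**The distribution.** Let $d=n+1$ and $\sigma=1/(8\sqrt n)$. Let $v,z$ be orthonormal vectors, and let $H=v^\perp$. Given $\beta\in(0,1]$ and $p\in[0,1)$, draw an example as follows.

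- With probability $p$ it is an *anchor*, with $y=1$ and $\tau=1/2$.
- Otherwise it is *ordinary*: $y\in\{\pm1\}$ has mean $\tanh\beta$, and $\tau=\gamma y$.

In both cases
$$x=\tau v+z/2+\sigma g,$$
where $g$ is an independent standard Gaussian in $H$, conditioned on $\|g\|\le2\sqrt n$. Then $\|x\|^2\le\frac14+\frac9{16}<1$ and the margin is $\gamma$. We call this distribution $\mathcal D$, and write $\mathcal D^\circ$ for the version without the conditioning. Anchors are needed only for warm starts.

Write $P_E$ for the orthogonal projection onto a subspace $E$, and $\Pi$ for the projection onto $\{v,z\}^\perp$. Call a subspace $W$ *$L$-tame* if
$$|\langle v,w\rangle|\le L\|\Pi w\|\quad\text{and}\quad|\langle z,w\rangle|\le L\|\Pi w\|\qquad\text{for all }w\in W .$$
The next lemma is the main step. It says that no rule escapes from a tame initialization.

**Lemma 2.** *Let $L\ge1/(\Lambda\sqrt\ell)$, with $L\ge1$ if $p>0$. Suppose that*
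$$n\ge\max\{2k+2,\ 2^{24}\ell(\Lambda+L)^2\},\qquad \beta=2^{14}\gamma L(\Lambda+L)\sqrt{n\ell}\le1 .$$
*Fix initial vectors whose span $W$ is $L$-tame. Then for every $\mu\in[0,1/2)$ and every rule (every binary rule, in the binary case), with probability at least $1-\delta/2$, we have $\mathrm{err}_t\ge\frac12-\beta-\frac p2$ for all $t\le N$.*

**Proof.** Let $\nu=\sqrt{\ell/n}=8\sigma\sqrt\ell$ and $\omega=512L(\Lambda+L)$. The assumptions give
$$\nu(\Lambda+L)\le2^{-12},\qquad \frac{\gamma\omega}{\sigma}=\frac{\beta}{4\sqrt\ell},\qquad 3\gamma\le L\beta,\qquad \gamma\le\beta. \tag{2}$$
Define the slope of a subspace $V$ by
$$\mathrm{slope}(V)=\inf\{s\ge0:\ |\langle v,w\rangle|\le s\|P_Hw\|\text{ for all }w\in V\}.$$
Let $u_t=\sum_{r\le t}\alpha_r\tilde y_rx_r$ and $V_t=W+\mathrm{span}(u_t)$. All $k$ predictors at time $t$ lie in $V_t$, and $\mathrm{slope}(V_0)\le L$. We first show that a slope of at most $\omega$ forces a large error. We then show that the slope stays at most $\omega$.

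*Step 1: what the scores reveal.* Suppose $\mathrm{slope}(V)\le\omega$, and let $V'=P_HV$. The map $P_Hw\mapsto\langle v,w\rangle$ is a well-defined linear functional on $V'$. Hence there is $h\in V'$ with $\|h\|=\mathrm{slope}(V)$ and $\langle v,w\rangle=\langle h,w\rangle$ for all $w\in V$.

Draw an example from $\mathcal D^\circ$. Put $h'=h$ if it is ordinary and $h'=0$ if it is an anchor. Its *view* consists of its type (ordinary or anchor) and the vector
$$\zeta=\sigma P_{V'}g+\gamma yh' .$$
The view determines the score of every $w\in V$. Indeed, $\langle w,x\rangle$ equals $\langle w,z/2+\zeta\rangle$ for an ordinary example, and $\langle w,v/2+z/2+\zeta\rangle$ for an anchor. The remainder $g^\perp=g-P_{V'}g$ is a centered Gaussian that is independent of the view, $y$ and $\tilde y$ jointly.

Let $\rho=\mathbb E[y\mid\text{view}]$. For an anchor, $\rho=1$. For an ordinary example, Bayes' rule gives
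$$\rho=\tanh(\beta+Y),\qquad Y=\frac{\gamma\langle h,\zeta\rangle}{\sigma^2}=\frac\gamma\sigma\langle h,g\rangle+y\Big(\frac{\gamma\|h\|}\sigma\Big)^2 .$$
By (2), $\gamma\|h\|/\sigma\le\beta/(4\sqrt\ell)$. Therefore
$$\mathbb E|Y|\le\beta/2,\qquad \mathbb P[|Y|>\beta/2]\le2e^{-\ell}. \tag{3}$$

In particular, $\mathbb E|\rho|\le3\beta/2$ over ordinary examples. So every function of the view has error at least $(1-p)(1-3\beta/2)/2$ under $\mathcal D^\circ$. Passing to $\mathcal D$ changes this by at most $e^{-n/2}\le e^{-\ell}\le\beta/4$. Thus
$$\mathrm{slope}(V_t)\le\omega\quad\Longrightarrow\quad\mathrm{err}_t\ge\tfrac12-\beta-\tfrac p2. \tag{4}$$

*Step 2: removing rare rounds.* Run the algorithm on $\mathcal D^\circ$, extending the rule by $\alpha_t=0$ wherever it is undefined. Let $T$ be the first time at which $\mathrm{slope}(V_T)>\omega$. For $t\le T$, define the view of round $t$ using $V=V_{t-1}$. Let $\mathcal G_t$ be generated by the earlier rounds, the current view, and the rule's randomness up to round $t$. Then $\alpha_t$ is $\mathcal G_t$-measurable.

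Let $Q$ be the projection onto $(W+\mathrm{span}(v))^\perp$, and $Q'$ the projection onto $(W+\mathrm{span}(v,z))^\perp$. The rank of $Q'$ is at least $n-k-1\ge n/2$. Let $J_t=Q'u_t$. Let $h_0$ be the vector $h$ of Step 1 for $V=W$, so that $\|h_0\|\le L$. By tameness, $\kappa=\|Qz\|$ satisfies
$$\kappa^2=\min_{w\in W}\big[(1-\langle z,w\rangle)^2+\|\Pi w\|^2\big]\ge\min_{a\in\mathbb R}\big[(1-a)^2+a^2/L^2\big]=\frac1{1+L^2}.$$
Hence $\kappa\ge1/(\Lambda+L)$.

Let $j_1,j_2,j_3\in H$ be the unit vectors along $Qz$, $h_0$ and $J_{t-1}$, with a zero vector left as zero. All three are determined before round $t$. Call the view of round $t$ *typical* if

- $|\langle j_i,\zeta\rangle|\le2\sigma\sqrt\ell$ for $i=1,2,3$, and
- $|Y|\le\beta/2$, in case the example is ordinary.

Call the round *good* if its view is typical and, in addition,

- $|\langle j_i,g^\perp\rangle|\le2\sqrt\ell$ for $i=1,2,3$, and
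- $\|g\|\le2\sqrt n$ and $\|Q'g\|^2\ge n/4$.

Use (1), (3), the Gaussian tail bound and $\gamma\|h\|\le\beta\sigma/4$. They show that, given the past, a round $t\le T$ fails to be good with probability at most $15e^{-\ell}$.

Now modify the process by forcing $\alpha_t=0$ if $t>T$, if an earlier round was not good, or if the current view is not typical. The modified $\alpha_t$ is still $\mathcal G_t$-measurable. Except with probability $15Ne^{-\ell}$, all rounds up to $\min(T,N)$ are good, and the modification has no effect on them. We work with the modified process from here on.

*Step 3: five martingales.* On a typical view, $\rho\ge\tanh(\beta/2)\ge\beta/3$. Define the nondecreasing sequences
$$S_t=\sum_{r\le t}\alpha_r^2,\qquad B_t=\eta\sum_{r\le t}\alpha_r\rho_r,\qquad R_t=B_t+\Lambda\sqrt{S_t}.$$
We list the variables to which Lemma 1 will be applied. Each is taken to be zero in rounds where $\alpha_t$ is forced to zero.

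First, $\mathbb E[\tilde y\mid\mathcal G_t]=\eta\rho$.

Second, $|\tau|\le L\rho$. This follows from (2) for ordinary examples, and from $L\ge1$ for anchors. So $\tilde y\tau/L$ lies in $[-1,1]$, and its conditional mean $\eta|\tau|/L$ lies in $[0,\eta\rho]$.

Finally, for $i=1,2,3$,
$$\tilde y\sigma\langle j_i,g\rangle=\tilde y\big(\langle j_i,\zeta\rangle-\gamma y\langle j_i,h'\rangle+\sigma\langle j_i,g^\perp\rangle\big).$$
Let $X^{(i)}$ be the right-hand side, with its last term replaced by zero when $|\langle j_i,g^\perp\rangle|>2\sqrt\ell$. This changes nothing in a good round, and by symmetry the last term still has conditional mean zero. Hence
$$|X^{(i)}|\le\nu,\qquad \big|\mathbb E[X^{(i)}\mid\mathcal G_t]\big|\le\eta\big(2\rho\sigma\sqrt\ell+\beta\sigma/4\big)\le\eta\rho\nu .$$

Apply Lemma 1 with weights $\alpha_t$ to $\tilde y$, $\tilde y\tau/L$, $X^{(1)}/\nu$ and $X^{(2)}/\nu$. Next, let
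$$K_t=\max\{\sqrt{S_t},\|J_0\|,\dots,\|J_{t-1}\|\},$$
and apply Lemma 1 with weights $\alpha_tK_t$ to $\|J_{t-1}\|X^{(3)}/(\nu K_t)$, read as zero if $K_t=0$.

The hypothesis on $M$ is trivial when $M=N$. For a binary rule, every nonzero weight lies in $[1,N]$. The nonzero sums of squares then lie in $[1,N^3]$, and so they meet at most $2+3\log_4N\le3\ell$ intervals.

Let $A_t=\sum_{r\le t}\alpha_r\tilde y_r$. Outside a further event of probability $\delta/4$, we obtain for all $t\le\min(T,N)$:
$$|A_t-B_t|\le\Lambda\sqrt{S_t},\qquad|\langle v,u_t\rangle|\le LR_t, \tag{5}$$
$$\Big|\sum_{r\le t}\alpha_r\tilde y_r\sigma\langle j_i,g_r\rangle\Big|\le\nu R_t\qquad(i=1,2), \tag{6}$$
$$\Big|\sum_{r\le t}\alpha_r\tilde y_r\sigma\langle J_{r-1},g_r\rangle\Big|\le\nu K_tR_t. \tag{7}$$

*Step 4: the learned vector has a large useless component.* We claim that for $t\le\min(T,N)$,
$$\|Qu_t\|\ge\frac{R_t}{128(\Lambda+L)}. \tag{8}$$

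Suppose first that $B_t\ge3\Lambda\sqrt{S_t}$, so that the drift dominates. By (5), $A_t\ge R_t/2$. Since $\langle j_1,x\rangle=\kappa/2+\sigma\langle j_1,g\rangle$, inequalities (6) and (2) give
$$\|Qu_t\|\ge\langle j_1,u_t\rangle\ge\kappa R_t/4-\nu R_t\ge\kappa R_t/8 .$$
This implies (8).

Suppose now that $B_t<3\Lambda\sqrt{S_t}$. Then $R_t\le4\Lambda\sqrt{S_t}$, and (2) gives $2\nu R_t\le\sqrt{S_t}/512$. For $s\le t$,
$$\|J_s\|^2=\sum_{r\le s}\alpha_r^2\sigma^2\|Q'g_r\|^2+2\sum_{r\le s}\alpha_r\tilde y_r\sigma\langle J_{r-1},g_r\rangle .$$
As the rounds are good, the first sum lies in $[S_s/256,\,S_s/16]$. By (7),
$$\|J_s\|^2\le S_t/16+K_t\sqrt{S_t}/512\le K_t^2/4\qquad\text{for all }s\le t .$$
By the definition of $K_t$, this forces $K_t=\sqrt{S_t}$. Using (7) again,
$$\|J_t\|^2\ge S_t/256-S_t/512=S_t/512 .$$
So $\|Qu_t\|\ge\|J_t\|\ge\sqrt{S_t}/32\ge R_t/(128\Lambda)$, and (8) holds in this case too.

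*Step 5: the slope stays small.* Fix $t\le\min(T,N)$. By (5) and (6),
$$|\langle h_0,u_t\rangle|\le L\big(|A_t|/2+\nu R_t\big)\le LR_t .$$
Together with (5) and (8), this gives
$$|\langle v-h_0,u_t\rangle|\le2LR_t\le256L(\Lambda+L)\|Qu_t\| .$$
Take any $w'=w+au_t\in V_t$, where $w\in W$. Since $v-h_0$ is orthogonal to $W$,
$$\langle v,w'\rangle=\langle h_0,P_Hw'\rangle+a\langle v-h_0,u_t\rangle .$$
Also $\|P_Hw'\|\ge\|Qw'\|=|a|\,\|Qu_t\|$. Therefore
$$\mathrm{slope}(V_t)\le L+256L(\Lambda+L)\le\omega .$$

This rules out $T\le N$, so (4) applies at every $t\le N$. Replacing $\mathcal D^\circ$ by $\mathcal D$ in $N$ rounds costs probability at most $Ne^{-n/2}\le Ne^{-\ell}$. The total failure probability is at most $16Ne^{-\ell}+\delta/4\le\delta/2$. ∎

**Proof of Theorem 1.** Take $p=0$, $L=1/(\Lambda\sqrt\ell)$ and $n=\lceil C_0k'\ell\Lambda^2\rceil$. For large $C_0$, the condition on $n$ in Lemma 2 holds, and
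$$\beta\le2^{15}\gamma\sqrt n=O\big(\gamma\Lambda\sqrt{k'\ell}\big).$$
We have $\Lambda^2=O(\ell)$ for general rules and $\Lambda^2=O(\log(\ell/\delta))$ for binary rules. So $\beta$ and $d$ have the stated orders. If $\beta>1$, the claimed bound is vacuous for large $C$. Assume therefore that $\beta\le1$.

Choose $(v,z)$ to be a uniformly random orthonormal pair, and fix a subspace $W$ of dimension at most $k$. Each of $v$ and $z$ is distributed as a normalized Gaussian. By (1), with probability at least $1-\delta/2$, both $\|P_Wv\|^2$ and $\|P_Wz\|^2$ are $O(k'/n)$. For large $C_0$ this is at most $L^2/4$.

In that case every $w\in W$ satisfies $|\langle v,w\rangle|,|\langle z,w\rangle|\le L\|w\|/2$, and hence $\|\Pi w\|\ge\|w\|/2$. So $W$ is $L$-tame. By Fubini's theorem, some fixed pair $(v,z)$ makes the span of the random initial vectors $L$-tame with probability at least $1-\delta/2$. Lemma 2 completes the proof. ∎

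We turn to the second question. The initialization preferred in [1] is a warm start. The *vanilla perceptron* starts at $w=0$ and adds $\tilde yx$ whenever $\tilde y\langle w,x\rangle\le0$. It reads the labels, so Theorem 1 does not cover it, and without noise it solves the problem by itself. With any fixed positive amount of noise, however, a small fraction of anchors keeps it in a tame position, however long it runs.

**Theorem 2.** *For every $\mu\in(0,1/2)$ there is a distribution with margin $\gamma$, depending also on $k,N,\delta$, with the following property. Let the initial vectors be produced by $k$ independent runs of the vanilla perceptron on noisy examples, of arbitrary fixed lengths. Then for every rule, with probability at least $1-\delta$,*
$$\min_{t\le N}\mathrm{err}_t\ \ge\ \frac12-\frac{C\gamma\,k^{3/2}\ell^6}{\mu^5}.$$

The proof is in Appendix A. The warm-up rounds do not count towards $N$, and we have not optimized the exponents. As an example, take Update by Disagreement with $\mu$ and $\delta$ fixed. As $\gamma\to0$, its error remains $\frac12-o(1)$ for $\exp(\gamma^{-1/7})$ rounds after the warm start.

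For the third question, we show that the dependence $\gamma\sqrt k$ in Theorem 1 is the right one. This proof is also in Appendix A.

**Theorem 3.** *Let $k\ge2$, $\mu\in[0,1/2)$ and $\epsilon\in(0,1)$. In every dimension there are a data-independent initialization and a binary rule with the following property. For every distribution with margin $\gamma$ and every $N\ge\mathrm{poly}(k,1/\gamma,1/\eta,1/\epsilon)$, the expected error of $x\mapsto\mathrm{sign}\langle w_N^{(1)},x\rangle$ is at most*
$$\min\Big\{\frac12-c\min\{1,\gamma\sqrt k\},\ \ (1+\gamma^2)^{-(k-1)/2}\Big\}+\epsilon .$$
*The rule does not know the distribution. It uses only the parameters, the scores and past noisy labels. It need not be computationally efficient.*

Now take $\delta=\gamma$ in Theorem 1, and take $\epsilon$ to be a small multiple of $\gamma$ in Theorem 3. Let $k\ge2$, fix $\mu$, and let $N$ be a sufficiently large polynomial in $k/\gamma$. Then the best expected advantage that can be guaranteed in all dimensions, over all rules and data-independent initializations, is
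$$\min\{1,\gamma\sqrt k\}$$
up to factors polylogarithmic in $k/\gamma$.

Finally, we recall why the label makes the difference. The following rule is SGD on the leaky ReLU loss, an approach that goes back to Bylander [15]; see also [16, Appendix A]. Take one perceptron, started at zero. Update it with probability $1-\mu$ if $\tilde y\ne\mathrm{sign}\langle w,x\rangle$, and with probability $\mu$ otherwise.

The expected update is zero on a correctly classified point and $\eta yx$ on a misclassified point. So in each round, $\mathbb E\|w\|^2$ grows by at most $1$, while $\mathbb E\langle v,w\rangle$ grows by at least $\eta\gamma$ times the expected error. The average expected error over $N$ rounds is therefore at most $1/(\eta\gamma\sqrt N)$. This rule differs from a binary rule of Algorithm 1 only in that it sees $\tilde y_t$. For constant $k$, hiding that bit raises the number of examples from polynomial to exponential in $1/\gamma$.

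## 5 Discussion

We have shown that, in the worst case, a small committee of perceptrons that decides when to update from its scores alone is only a weak learner over polynomially many rounds. A better rule does not change this, and under noise neither does a perceptron warm start. From a data-independent initialization, a larger committee helps at the rate $\sqrt k$. It gives an accurate learner only near $k=1/\gamma^2$, where random scores already determine the label. The distributional assumptions that [1] calls for are thus needed by every such rule with a small committee.

Several questions remain. Our distribution depends on the horizon, and we do not know whether one distribution defeats all binary rules forever. We also do not know the optimal dependence on $k$ and $\mu$ after a warm start. Lastly, our results concern linear predictors with a shared perceptron update. They do not cover deep networks trained with cross entropy, where the size of the gradient depends on the label even if the selection does not.

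# Supplementary Material

## A Proofs

**Proof of Lemma 1.** Group the rounds into epochs according to the interval $(4^{j-1},4^j]$ that contains $\sum_{r\le t}a_r^2$. Rounds in which this sum is zero contribute nothing. There are at most $M$ epochs, and the epoch of round $t$ is $\mathcal G_t$-measurable.

Condition on the information available at the start of the $i$-th epoch, which determines its index $j$. Let $Z$ be the running sum of $a_r(X_r-\mathbb E[X_r\mid\mathcal G_r])$ within this epoch, and let $S\le4^j$ be the running sum of $a_r^2$ within it. By Hoeffding's lemma, $\exp(\lambda Z-\lambda^2S/2)$ is a supermartingale for every real $\lambda$. The maximal inequality gives
$$\mathbb P\big[\max|Z|>2^j\Lambda/4\big]\le2e^{-\Lambda^2/32}=\frac{\delta}{20M}.$$

Take a union bound over $i\le M$. If round $t$ lies in an epoch of index $j$, then the whole sum up to $t$ has absolute value at most
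$$\sum_{j'\le j}2^{j'}\Lambda/4=2^{j-1}\Lambda\le\Lambda\Big(\sum_{r\le t}a_r^2\Big)^{1/2}.\qquad∎$$

**Proof of Theorem 2.** Take $M=N$, so that $\Lambda\le\sqrt{32\ell}$. Use the distribution of Section 4 with
$$L=C_1\sqrt k\,(\ell/\mu)^{3/2},\qquad n=\lceil2^{26}\ell L^2\rceil,\qquad p=16\gamma/\mu,$$
and with $\beta$ as in Lemma 2. The constant $C_1$ is chosen in Step 3, and is large enough that $L\ge\Lambda$. Then the condition on $n$ in Lemma 2 holds, and
$$\beta+p=O(\gamma k^{3/2}\ell^6/\mu^5).$$

Let $\theta=\mu\sigma/16$. We choose $C$ after $C_1$, and we may assume that the claimed bound is positive. For large $C$, this implies $\beta\le1$, $k\gamma\le1$ and $p\le\theta$. In particular $4\gamma\le\theta\le\mu$. By Lemma 2, it suffices to show that the initial vectors span an $L$-tame subspace with probability at least $1-\delta/2$.

Runs of length zero can be discarded. Consider one run $w_0=0,w_1,\dots,w_m$ with $m\ge1$. Given the past and the current clean example, an update occurs with probability at least $\mu$.

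*Step 1: the norm is bounded uniformly in $m$.* We use exponential drift inequalities in the style of Hajek [17]. For the current vector $w$, let $q=\|P_Hw\|$ and $b=\langle v,w\rangle$, and use primes for the values after one round.

Let $\xi=z/2+\sigma g$. Then $\|\xi\|\le3/4$ and $\langle w,x\rangle=\tau b+\langle w,\xi\rangle$. Since $g$ is symmetric,
$$\mathbb E|\langle w,\xi\rangle|\ge\sigma\,\mathbb E|\langle w,g\rangle|\ge\sigma q\big(\sqrt{2/\pi}-e^{-n/4}\big)\ge\sigma q/2 .$$
Here the term $e^{-n/4}$ accounts for the conditioning of $g$, by the Cauchy–Schwarz inequality.

An update changes $q^2$ by $2\tilde y\langle w,\xi\rangle+\|\xi\|^2$. On an anchor this is at most $2q+1$. On an ordinary example, an update requires $\tilde y\langle w,\xi\rangle\le\gamma|b|$, which implies
$$\tilde y\langle w,\xi\rangle\le-|\langle w,\xi\rangle|+2\gamma|b| .$$
Using $p\le\theta$, we get
$$\mathbb E[q'^2-q^2\mid w]\le-(1-p)\mu\sigma q+2pq+4\gamma|b|+1\le-8\theta q+4\gamma|b|+1 .$$

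Suppose that $4\theta q\ge1+4\gamma|b|$. Since $q'-q\le(q'^2-q^2)/(2q)$, we have $\mathbb E[q'-q\mid w]\le-2\theta$. Since $|q'-q|\le1$, it follows that $\mathbb E[e^{\theta(q'-q)}\mid w]\le1-\theta^2$. In the opposite case, $\theta q'\le\frac14+\theta+\gamma|b|$. In both cases,
$$\mathbb E[e^{\theta q'}\mid w]\le(1-\theta^2)e^{\theta q}+2e^{\theta|b|/4}. \tag{9}$$

Next consider $e^{\theta|b|/2}$. An ordinary example multiplies it by at most $1+\theta\gamma$. For anchors there are two cases.

- If $|b|>2q+1$, the score of an anchor has the sign of $b$. So an update on an anchor lowers $|b|$ by $1/2$, and multiplies $e^{\theta|b|/2}$ by at most $1-\theta/8$. Such an update has probability at least $p\mu=16\gamma$. The expected factor in the round is therefore at most $1-\theta\gamma$.
- If $|b|\le2q+1$, the expected factor in the round is at most $1+\theta\gamma+p\theta/2$, and $e^{\theta|b|/2}\le1.1\,e^{\theta q}$.

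In both cases,
$$\mathbb E[e^{\theta|b'|/2}\mid w]\le(1-\theta\gamma)e^{\theta|b|/2}+\theta\gamma\,\frac{10}{\mu}\,e^{\theta q}. \tag{10}$$

Let $F_1$ and $F_2$ be the maxima over times $0,\dots,m$ of $\mathbb Ee^{\theta q}$ and $\mathbb Ee^{\theta|b|/2}$. Both are finite, and both expectations start at $1$. Induction on (9) and (10), with Jensen's inequality, gives
$$F_1\le2\sqrt{F_2}/\theta^2,\qquad F_2\le10F_1/\mu .$$
Hence $F_1,F_2\le400/(\mu^2\theta^4)\le400/\gamma^6\le e^{6\ell}$. By Markov's inequality, with probability at least $1-2e^{-\ell}$,
$$\|w_m\|\le21\ell/\theta=O(\ell\sqrt n/\mu).$$

Each round increases $\|w\|^2$ by at most $1$, so also $\|w_m\|\le\sqrt m$. With $m_0=\min\{m,\lfloor n/16\rfloor\}$, the two bounds give
$$\|w_m\|=O\big((\ell/\mu)\sqrt{m_0}\big). \tag{11}$$

*Step 2: a substantial part of $w_m$ is orthogonal to $v$ and $z$.* We use the following bound [18, Theorem II.13]. An $a\times a'$ standard Gaussian matrix with $a\ge a'$ has least singular value at least $\sqrt a-\sqrt{a'}-t$, except with probability $e^{-t^2/2}$.

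Condition on $w_{m-m_0}$, and let $E=\{v,z,w_{m-m_0}\}^\perp$. Its dimension is at least $n-2$. Let $\Gamma$ be the matrix whose columns are the vectors $P_Eg$ of the last $m_0$ rounds, and let $U$ be the number of updates in those rounds. Then $P_Ew_m=\sigma\Gamma s$ for some $s\in\{0,\pm1\}^{m_0}$ with $\|s\|^2=U$.

The least singular value of $\Gamma$ is at least $\sqrt n/2$, except with probability $e^{-n/128}+ne^{-n/2}\le e^{-\ell}$. The second term accounts for the conditioning of the vectors $g$. On this event,
$$\|\Pi w_m\|\ge\|P_Ew_m\|\ge\sqrt U/16 .$$

We next show that $U\ge\mu m_0/(8\ell)$ with probability at least $1-e^{-\ell}$. If $\mu m_0\ge8\ell$, this follows from Chernoff's bound, since $U$ stochastically dominates a $\mathrm{Bin}(m_0,\mu)$ variable. Otherwise $m_0=m$, because $\mu\lfloor n/16\rfloor\ge8\ell$. The first example always causes an update, so $U\ge1\ge\mu m_0/(8\ell)$.

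Combining these bounds with (11), we get that with probability at least $1-4e^{-\ell}$,
$$\|w_m\|\le C_2(\ell/\mu)^{3/2}\|\Pi w_m\|, \tag{12}$$
where $C_2$ does not depend on $C_1$.

*Step 3: the span is tame.* Let $w^{(1)},\dots,w^{(k)}$ be the outputs of the runs. The law of each is invariant under orthogonal maps that fix $v$ and $z$. So we may write $\Pi w^{(i)}=\|\Pi w^{(i)}\|\,o_i$, where the $o_i$ are independent uniform unit vectors in $\{v,z\}^\perp$.

Represent the $o_i$ as normalized Gaussians, and note that $k\le n/16$. By (1) and the singular value bound, the matrix with columns $o_i$ has least singular value at least $1/4$, except with probability $e^{-\ell}$. Suppose this holds, and that (12) holds for all runs. Then every $w=\sum_ia_iw^{(i)}$ satisfies
$$\|\Pi w\|\ge\frac1{4\sqrt k}\sum_i|a_i|\,\|\Pi w^{(i)}\|\ge\frac{\|w\|}{4C_2\sqrt k\,(\ell/\mu)^{3/2}} .$$
For $C_1\ge4C_2$, the span is therefore $L$-tame. The failure probability is at most $(4k+1)e^{-\ell}\le5k\gamma\delta/64\le\delta/2$. ∎

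**Proof of Theorem 3.** Let $w_0^{(1)}=0$, and let the other initial vectors be the rows of a $(k-1)\times d$ standard Gaussian matrix $G$. Write $u$ for the current first predictor, and $\mathrm{err}(u)$ for the error of its sign. The scores determine both $s=\langle u,x\rangle$ and $Gx$.

*Step 1: some halfspace in $Gx$ is accurate.* Let $f^*(x)=\mathrm{sign}\langle Gv,Gx\rangle$. Fix an example and write $yx=av+x'$, where $a\ge\gamma$, $x'\perp v$ and $\|x'\|\le1$. Then
$$y\langle Gv,Gx\rangle=a\|Gv\|^2+\langle Gv,Gx'\rangle,$$
and $Gx'$ is independent of $Gv$. Hence
$$\mathbb E_G\,\mathrm{err}(f^*)\le\mathbb P[Z\ge\gamma\chi],$$
where $Z$ is a standard normal variable and $\chi^2$ is an independent chi-square variable with $k-1$ degrees of freedom.

This probability is at most $\mathbb Ee^{-\gamma^2\chi^2/2}=(1+\gamma^2)^{-(k-1)/2}$. It is also at most $\frac12-c\min\{1,\gamma\sqrt k\}$, since by the Paley–Zygmund inequality $\chi^2\ge k/8$ with probability bounded away from zero.

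*Step 2: the rule.* The noisy error of any classifier equals $\mu+\eta\cdot\mathrm{err}$. So clean errors can be compared using noisy labels, during rounds in which no update is made.

The rule first observes $\mathrm{poly}(k,1/\eta,1/\epsilon)$ such rounds, and picks a halfspace $f$ in $Gx$ with the least empirical noisy error. By the VC bound, $\mathrm{err}(f)\le\mathrm{err}(f^*)+\epsilon$ with probability at least $1-\epsilon$.

Let $T_0=\lceil3/(\eta^2\gamma^2\epsilon)\rceil$. The rule then repeats the following at most $T_0$ times.

1. Estimate $\mathrm{err}(u)-\mathrm{err}(f)$ from fresh rounds without updates. If the estimate is at most $2\epsilon$, stop updating for good.
2. Otherwise, wait for one update, accepting each example with probability
$$\pi(x)=\frac{\mathbf 1[\mathrm{sign}(s)\ne f(x)]}{1+|s|}.$$

With polynomially many rounds per estimate, all the estimates are accurate to within $\epsilon$ with probability at least $1-\epsilon$.

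*Step 3: the rule stops soon.* Suppose that $\mathrm{err}(u)\ge\mathrm{err}(f)+\epsilon$. Since $\pi|s|=\mathbf 1[\mathrm{sign}(s)\ne f]-\pi$,
$$\mathbb E[\pi ys]\le\mathrm{err}(f)-\mathrm{err}(u)+\mathbb E\pi\le\mathbb E\pi .$$
So, in expectation, the next update increases $\|u\|^2$ by at most $2\eta+1\le3$ and increases $\langle v,u\rangle$ by at least $\eta\gamma$. Also $\|u\|\le T_0$, so $\mathbb E\pi\ge\epsilon/(1+T_0)$.

Let $T\le T_0$ be the number of updates made until the rule stops or $\mathrm{err}(u)<\mathrm{err}(f)+\epsilon$, whichever comes first. At that time,
$$\eta\gamma\,\mathbb ET\le\mathbb E\langle v,u\rangle\le\sqrt{\mathbb E\|u\|^2}\le\sqrt{3\,\mathbb ET}.$$
Thus $\mathbb ET\le3/(\eta\gamma)^2$, and $T<T_0$ with probability at least $1-\epsilon$. By Markov's inequality, the total wait for these updates is at most $T_0(1+T_0)/\epsilon^2$ rounds with probability at least $1-\epsilon$.

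Suppose that all four events of probability at least $1-\epsilon$ occur. Then the rule stops after $T$ updates and within polynomially many rounds, with
$$\mathrm{err}(u)\le\mathrm{err}(f)+3\epsilon\le\mathrm{err}(f^*)+4\epsilon .$$
The expected final error is therefore at most $\mathbb E_G\,\mathrm{err}(f^*)+8\epsilon$. Replacing $\epsilon$ by $\epsilon/8$ proves the theorem. ∎
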